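# On $L_1$-norm multi-class support vector machines: exact rates for the excess hinge risk

Claude

*Autonomous unpublished manuscript*

## Summary

Wang and Shen (2007) bounded the estimation error of the $L_1$-norm multi-class support vector machine by $s\tau_n\log(\tau_n^{-1})$, where $\tau_n=(n^{-1}\log p)^{1/2}$, $s$ is the tuning parameter and the number of classes $k$ is fixed. This article determines the worst-case order of this error, up to absolute constants, jointly in $n$, $p$, $k$ and $s$, throughout the range where nontrivial accuracy is possible. The order is $s\{n^{-1}\log(epk^2/s^2)\}^{1/2}$ for $k\le s\le k\sqrt p$. For larger $s$ it is $p^{1/4}(ks/n)^{1/2}$ plus an explicit second-order term, which is shown to be necessary. Lower bounds prove that the method is minimax optimal, except possibly in a narrow range of sample sizes that is empty when $p\ge n$. The main tool is an oracle inequality in which $k$ appears only through the size of the intercepts.

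Key words: Chaining, Decoupling, Hinge loss, Minimax rate, Oracle inequality, Sparsity.

## 1. Introduction

The $L_1$-norm multi-class support vector machine (L1MSVM) of Wang and Shen (2007) minimizes the hinge loss of Lee, Lin and Wahba (2004) over linear decision functions whose coefficients have $L_1$-norm at most $s$. Their theory rests on their Theorem 1, which bounds the excess hinge risk by $O(\max(s\tau_n\log(\tau_n^{-1}),d_n))$ almost surely, with $d_n$ the approximation error. No lower bound accompanies it, and its proof carries a factor $k(s+k)$.

Later work gives better upper bounds. For fixed $k$, Rademacher averages remove the factor $\log(\tau_n^{-1})$, c.f., Bartlett and Mendelson (2002). For growing $k$, vector contraction (Maurer 2016; Lei, Dogan, Zhou and Kloft 2019) gives $\sqrt k(s+k)\{n^{-1}\log(kp)\}^{1/2}$. Stochastic mirror descent, which is a different estimator, avoids the factor $\sqrt k$ (Nemirovski, Juditsky, Lan and Shapiro 2009). Zhang, Wang and Qiao (2018) extended the bound of Wang and Shen to angle-based classifiers with diverging $k$. Faster rates are available under exact sparsity and curvature conditions, c.f., Peng, Wang and Wu (2016); no such conditions are imposed here.

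For large $s$, the closest result is that of Alishahi, Munteanu, Omlor and Phillips (2026). For two classes, their sampling theorem, applied to inputs of Euclidean norm $\sqrt p$, implies the rate $p^{1/4}(s/n)^{1/2}$ up to logarithmic factors. Their lower bounds concern uniform approximation of the risk rather than estimation.

This article finds the exact order. With $u=s/k$, the factor $\log(kp)$ is replaced by $\log(ep/u^2)$ for $1\le u\le\sqrt p$, and the factor $\sqrt k$ is removed for L1MSVM itself. For $u>\sqrt p$, the leading term has no logarithm and is smaller than $s/\sqrt n$ by the factor $(\sqrt p/u)^{1/2}$, for any number of classes. Matching lower bounds are proved. They also show that when $k$ is fixed and $p\ge n^{1+\delta}$, the Rademacher bound was already of the right order.

Section 2 recalls the method. Section 3 states the results and revisits an example of Wang and Shen. Section 4 lists what remains open, and Section 5 contains the proofs, with credit for the techniques they borrow.

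## 2. Methodology

Let $Z_1,\dots,Z_n$ be independent copies of $Z=(X,Y)$, which has an arbitrary distribution $P$ on $[0,1]^p\times\{1,\dots,k\}$, $k\ge2$. Let $P_n$ be the empirical measure. For $s>0$, the class $\mathcal F(p,s)$ consists of all $f=(f_1,\dots,f_k)$ with $f_c(x)=w_c^Tx+b_c$, $\sum_cf_c=0$ and $\sum_c\|w_c\|_1\le s$.

It is convenient to write $\beta_c=b_c+1$, $a_c=(\beta_c,w_c)$, $\dot x=(1,x)$ and $t_c=f_c+1=a_c^T\dot x$. Then $\sum_ct_c=k$, and the loss and the estimator are
$$V_f(z)=\sum_{c\ne y}[t_c(x)]_+,\qquad \hat f\in\arg\min_{f\in\mathcal F(p,s)}P_nV_f. \tag{1}$$
Any minimizer is allowed, with one convention: if all observed labels equal $y$, we take the constant minimizer $t_c=kI[c=y]$.

The intercepts are unconstrained. The following lemma, a version of an observation of Wang and Shen, shows that they are nevertheless bounded. Put
$$S=s+k,\qquad \mathcal F^b=\Big\{f\in\mathcal F(p,s):\sum_c|\beta_c|\le k+2s\Big\}.$$
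The set $\mathcal F^b$ is compact and convex, and $\sum_c\|a_c\|_1\le3S$ on it.

**Lemma 1** *The set $\mathcal F^b$ contains every $\hat f$, and it contains a minimizer $f^*$ of $PV_f$ over $\mathcal F(p,s)$.*

## 3. Statistical learning theory

### 3.1 Framework

Let $L=PV_{f^*}$ and $\mathcal E(f)=PV_f-L$. The choice $f=0$ shows that $L\le k-1$. In the notation of Wang and Shen, the excess hinge risk over the full linear model is
$$e_V(\hat f,f^{(p)})=\mathcal E(\hat f)+d_n,\qquad d_n=L-\inf_{s'>0}\inf_{f\in\mathcal F(p,s')}PV_f.$$
Let $\mathcal E_n$ be the largest value of $\mathcal E(\hat f)$ over the minimizers in (1).

The symbols $C$, $\lesssim$ and $\asymp$ involve absolute constants only. Define
$$\varphi(v)=\begin{cases}\sqrt v,&0\le v\le1,\\ \sqrt{\log(ev)},&v\ge1,\end{cases}\qquad
\rho_n=\begin{cases}\sqrt{n^{-1}\log(ep/n)},&p\ge n,\\ n^{-1}\sqrt{p\,\ell_n},&p<n,\end{cases}$$
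where $\ell_n=\min\{p,\log(en/p)\}$.

### 3.2 Main result I: An oracle inequality

**Theorem 1** *For all $n,p,k,s,P$ and $\nu\ge1$, with probability at least $1-e^{-\nu}$,*
$$\mathcal E_n\lesssim\frac S{\sqrt n}\,\varphi\Big(\frac{L\sqrt p}{S}\Big)+S\rho_n+\sqrt{\frac{LS\nu}n}+\frac{S\nu}n. \tag{2}$$

Given $L$ and $S$, the bound does not depend on $k$. It also improves as the best attainable risk $L$ decreases.

**Corollary 1** *Let $k$ be fixed, $p=p_n\ge2$ and $s=s_n\ge1$. Then, almost surely,*
$$e_V(\hat f,f^{(p_n)})\le d_n+O\left(s_n\sqrt{\frac1n\log\Big(e+\frac{p_n}{\min(s_n^2,n)}\Big)}+\sqrt{\frac{s_n\log n}n}\right).$$

When $\tau_n\to0$, the remainder is $o(s_n\tau_n\log(\tau_n^{-1}))$, so Corollary 1 sharpens Theorem 1 of Wang and Shen. The next corollary is useful for nearly separable classes.

**Corollary 2** *With probability at least $1-e^{-\nu}$, $PV_{\hat f}\le2L+CS(\rho_n+\nu/n)$. The misclassification probability of the rule $\arg\max_c\hat f_c$ is at most $(2/k)PV_{\hat f}$.*

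### 3.3 Main result II: Exact rates

Define the worst-case risk of L1MSVM and the minimax risk by
$$\mathcal W=\sup_PE\,\mathcal E_n,\qquad\mathcal M=\inf_{\tilde f}\sup_PE\,\mathcal E(\tilde f).$$
The infimum is over all estimators, possibly randomized, with values in $\mathcal F(p,s)$. Clearly $\mathcal M\le\min(k,\mathcal W)$. With $u=s/k$, let
$$\psi=\begin{cases}n^{-1/2}+u\min\{1,\sqrt{n^{-1}\log(ep)}\},&u\le1,\\ u\sqrt{n^{-1}\log(ep/u^2)},&1<u\le\sqrt p,\\ p^{1/4}\sqrt{u/n},&u>\sqrt p.\end{cases}$$

**Theorem 2** *For all $n,p,k,s$, we have $\mathcal M\gtrsim k\min(1,\psi)$. If $\psi\le1$, then*
$$\mathcal W\asymp\begin{cases}k\psi,&u\le\sqrt p,\\ k\psi+s\rho_n=k(\psi+\psi^2\sqrt{\ell_n}),&u>\sqrt p.\end{cases}$$
*Consequently $\mathcal M\asymp k\min(1,\psi)$, unless $u>\sqrt p$, $p<n$ and $\ell_n^{-1/2}<\psi<1$.*

When $\psi\ge1$, no estimator beats $f=0$ by more than a constant factor in the worst case. Thus $\mathcal W$ is determined in the whole nontrivial range. In the exceptional range, the bounds on $\mathcal M$ differ by a factor of at most $C\ell_n^{1/4}$.

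For high-dimensional data, the dependence of (2) on $L$ is exact as well. Let $\mathcal M(L_0)$ be the minimax risk over the distributions with $L\le L_0$.

**Theorem 3** *If $p\ge\max(n,128)$, $s\ge4k$ and $0\le L_0\le k$, then*
$$\mathcal M(L_0)\asymp\min\left\{k,\ s\sqrt{\frac1n\log\Big(ep\max\Big\{\frac{L_0^2}{s^2},\frac1n\Big\}\Big)}\right\}.$$
*The first entry of the minimum is attained by $f=0$ and the second by L1MSVM.*

### 3.4 An illustrative example

Consider the separable example in Section 3.5 of Wang and Shen. Here $k=2$, $X^{(1)}$ has density $2^\beta(\beta+1)|x-1/2|^\beta$, and $Y=1$ exactly when $X^{(1)}>1/2$. They obtain the rate $(\tau_n\log(\tau_n^{-1}))^{(\beta+1)/(\beta+2)}$.

The choice $f_1=-f_2=(s/2)(x^{(1)}-1/2)$ gives $L\le(4/s)^{\beta+1}$. Apply Corollary 2 with $\nu=2\log n$ and $s_n=(\rho_n+n^{-1}\log n)^{-1/(\beta+2)}$. Almost surely,
$$e_V(\hat f,f^{(p_n)})=O\big((\rho_n+n^{-1}\log n)^{(\beta+1)/(\beta+2)}\big).$$
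For $p_n\asymp n$, all logarithms disappear. For $p_n\asymp n^\alpha$ with $0<\alpha<1$, the base $n^{-1/2}(\log n)^{3/2}$ is replaced by $n^{-1+\alpha/2}(\log n)^{1/2}$.

## 4. Summary

The worst-case estimation error of L1MSVM has three regimes, separated by $s=k$ and $s=k\sqrt p$, and its order is now known in each. Two questions are not settled here.

The first is the order of $\mathcal M$ in the exceptional range of Theorem 2. The term $s\rho_n$ is necessary for arbitrary minimizers, but a particular one, such as the minimum-norm solution chosen on the path of Wang and Shen, might avoid it. The second is the exact rate for other multi-class hinge losses, since our proofs use that (1) is a sum over classes.

## 5. Appendix: technical proofs

Theorem 1 follows from the deviation inequality in Theorem 4, which rests on the Rademacher bounds of Lemma 2. The lower bounds use the designs of Lemma 3.

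For $T\subset\mathbb R^n$ and independent random signs $\epsilon_i$, write $\langle\epsilon,v\rangle=n^{-1}\sum_i\epsilon_iv_i$ and $\mathcal R(T)=E\sup_{v\in T}|\langle\epsilon,v\rangle|$. Besides symmetrization and Dudley's entropy bound, we use four standard facts. For the first three, see Ledoux and Talagrand (1991) and Boucheron, Lugosi and Massart (2013). The fourth follows from Borell's lemma (Milman and Schechtman 1986, Appendix III).

* **(F1)** Applying to each coordinate a 1-Lipschitz map that vanishes at $0$ multiplies $\mathcal R(T)$ by at most 2. Without the absolute value in $\mathcal R$, the factor is 1.
* **(F2)** A convex function of $\epsilon$ with Euclidean Lipschitz constant $A$ exceeds its mean by $At$ with probability at most $Ce^{-t^2/C}$.
* **(F3)** If $\Delta=\sup_g|(P_n-P)g|$ over a separable class with $|g|\le1$ and $Pg^2\le r$, then $(E\Delta^\nu)^{1/\nu}\lesssim E\Delta+\sqrt{r\nu/n}+\nu/n$ for $\nu\ge1$.
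* **(F4)** A linear functional $G$ of a log-concave random vector satisfies $EG^2\lesssim(E|G|)^2$.

Let $\chi_+(t)=[t]_+$ and $\chi_0(t)=t$. Put $\phi_0(r)=(r\sqrt p)^{1/2}$ and
$$\phi_+(r)=\begin{cases}\phi_0(r)\min\{p,\log(e/(r\sqrt p))\}^{1/4},&r\sqrt p\le1,\\ \varphi(r\sqrt p),&r\sqrt p\ge1,\end{cases}$$
with $\phi_+(0)=0$. For $\star\in\{+,0\}$, let $\varepsilon_\star(r)=n^{-1/2}(\phi_\star(r)+\sqrt{r\nu})$.

Each $\phi_\star$ is nondecreasing and $\phi_\star(r)/\sqrt r$ is nonincreasing, so $\varepsilon_\star$ is subadditive. Also $\varphi(r\sqrt p)\le\phi_+(r)\le\sqrt{rp}$.

The number $\rho_n\sqrt p$ lies in $[1,p/n]$ if $p\ge n$, and in $[p/n,1]$ if $p<n$. In both cases, substitution gives $\phi_+(\rho_n)\le\sqrt n\rho_n$. If $p<n$, the same holds for $\phi_0$. Hence, with $r_0=\rho_n+\nu/n$,
$$\varepsilon_\star(r)\le2\sqrt{rr_0}\quad\text{for }r\ge r_0,\quad\text{provided that }\star=+\text{ or }p<n. \tag{3}$$

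**Theorem 4** *Fix $\star\in\{+,0\}$, $\nu\ge1$, a measurable function $\omega$ with $|\omega|\le1$, and $r>0$ with $\varepsilon_\star(r)\le r$. With probability at least $1-e^{-\nu}$, for all $a_1,\dots,a_k\in\mathbb R^{p+1}$ the functions $g_c(z)=I[y\ne c]\,\chi_\star(\omega(z)a_c^T\dot x)$ satisfy*
$$\Big|(P_n-P)\sum_cg_c\Big|\lesssim\varepsilon_\star(r)\sum_c\big(\|a_c\|_1+r^{-1}P|g_c|\big).$$

**Proof of Theorem 4:** We avoid a union bound over classes by a random splitting, as in the decoupling argument of Bourgain and Tzafriri (1987). Let $A$ be a uniformly random subset of $\{1,\dots,k\}$. Then
$$I[y\ne c]=4E_A\,I[c\in A]\,I[y\notin A]. \tag{4}$$

Fix $A$ and let $g_{A,a}(z)=\chi_\star(I[y\notin A]\,\omega(z)a^T\dot x)$. Let $\Delta_A$ be the supremum of $|(P_n-P)g|$ over $g=g_{A,a}$ and $g=|g_{A,a}|$, where $\|a\|_1\le1$ and $P|g_{A,a}|\le r$. All these functions satisfy $P_n|g|\le r+\Delta_A$.

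We localize as in Bartlett, Bousquet and Mendelson (2005). Symmetrization, (F1), Lemma 2 applied conditionally on the sample, and Jensen's inequality give
$$E\Delta_A\lesssim n^{-1/2}E\phi_\star(r+\Delta_A)\le n^{-1/2}\phi_\star(r)(1+E\Delta_A/r)^{1/2}.$$
Since $n^{-1/2}\phi_\star(r)\le r$, it follows first that $E\Delta_A\lesssim r$, and then that $E\Delta_A\lesssim n^{-1/2}\phi_\star(r)$. The hypothesis also gives $\nu/n\le r$, so (F3) yields $(E\Delta_A^\nu)^{1/\nu}\lesssim\varepsilon_\star(r)$. By the inequalities of Minkowski and Markov, $E_A\Delta_A\lesssim\varepsilon_\star(r)$ with probability at least $1-e^{-\nu}$.

By positive homogeneity, $|(P_n-P)g_{A,a}|\le\Delta_A(\|a\|_1+r^{-1}P|g_{A,a}|)$ for every $a$. By (4), $\sum_cg_c=4E_A\sum_{c\in A}g_{A,a_c}$. Since $|g_{A,a_c}|\le|g_c|$ for $c\in A$, the result follows. □

**Proof of Theorem 1:** Let $\Gamma$ be the right side of (2). We show that, with probability at least $1-e^{-\nu}$,
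$$|(P_n-P)V_f|\le C\Gamma+\tfrac12\mathcal E(f)\quad\text{for all }f\in\mathcal F^b. \tag{5}$$
This suffices by Lemma 1, since $\mathcal E(\hat f)\le(P-P_n)(V_{\hat f}-V_{f^*})$. Below, $K\ge4$ is a large absolute constant.

*Case 1: $p\ge n$ or $L\sqrt p\ge S$.* Take $r=L/S+Kr_0$. By (3), $\varepsilon_+(r)/r\le2K^{-1/2}$. Theorem 4 with $\star=+$ and $\omega=1$ gives
$$|(P_n-P)V_f|\lesssim\varepsilon_+(r)\Big(3S+\frac{L+\mathcal E(f)}r\Big)\le4S\varepsilon_+(r)+2K^{-1/2}\mathcal E(f).$$
Moreover $\varepsilon_+(r)\le\varepsilon_+(L/S)+2\sqrt Kr_0$. If $L\sqrt p\ge S$, then $\phi_+(L/S)=\varphi(L\sqrt p/S)$. Otherwise $p\ge n$, and $\phi_+(L/S)\le1\le\sqrt n\rho_n$. Thus (5) holds for large $K$.

*Case 2: $p<n$ and $L\sqrt p<S$.* The argument of Case 1 would now lose a logarithm. We split the loss into a linear part and a nonnegative part with small mean, following Carmon, Livni and Yehudayoff (2023). The additional step is to arrange that all but $O(p^{3/2})$ classes share one subgradient.

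Let $\Theta$ be the convex, weakly compact set of $\theta\in L_2(P)^k$ with $0\le\theta_c(z)\le I[y\ne c]$. Then $PV_f=\max_{\theta\in\Theta}\sum_cP\theta_ct_c$, and the sum is affine and continuous in each of $f$ and $\theta$. By the minimax theorem, there is a nonrandom $\theta\in\Theta$ such that
$$\sum_cP\theta_ct_c\ge L\quad\text{for all }f\in\mathcal F^b. \tag{6}$$

Define the seminorms $N_c(a)=P(\theta_1I[y=c]\,|a^T\dot x|)$ and $N=\sum_cN_c$. We compare them through a well-conditioned basis, as is done in regression sampling (Dasgupta et al. 2009). By Auerbach's lemma, $\mathbb R^{p+1}$ modulo the kernel of $N$ has a basis $(e_l)$ with $N(e_l)=1$ in which every coefficient of $a$ is at most $N(a)$ in absolute value. Therefore
$$N_c(a)\le\gamma_cN(a),\qquad\text{where }\gamma_c=\sum_lN_c(e_l)\text{ and }\sum_c\gamma_c\le p+1.$$

Let $J=\{1\}\cup\{c:\gamma_c>1/(3\sqrt p)\}$, so that $|J|\le1+3\sqrt p(p+1)$. Put $j(c)=c$ for $c\in J$ and $j(c)=1$ otherwise. Then $V_f=\Lambda_f+D_f$, where
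$$\Lambda_f=\sum_{c\ne y}\theta_{j(c)}t_c,\qquad D_f=\sum_{c\ne y}\big([-\theta_{j(c)}t_c]_++[(1-\theta_{j(c)})t_c]_+\big).$$
Let $M_f=P\sum_{c\ne y}\theta_{j(c)}|t_c|$. Splitting $|t_c|$ into positive and negative parts gives $M_f\le PV_f+PD_f$.

Given $f\in\mathcal F^b$, replace $t_1$ by $t_1+\sum_{c\notin J}t_c$, and replace $t_c$ by $0$ for $c\notin J$. The result is again in $\mathcal F^b$. So (6) gives $\sum_cP\theta_{j(c)}t_c\ge L$, and hence
$$P\Lambda_f\ge L-\sum_{c\notin J}N_c(a_c).$$
For $c\notin J$, the contribution of class $c$ to $M_f$ is $N(a_c)-N_c(a_c)\ge2\sqrt p\,N_c(a_c)$. Thus $PD_f\le\mathcal E(f)+M_f/(2\sqrt p)$. Together with $M_f\le L+\mathcal E(f)+PD_f$, this yields
$$M_f\le2L+4\mathcal E(f),\qquad PD_f\le L/\sqrt p+3\mathcal E(f). \tag{7}$$

For the rest of the proof, define $r_0$ and $\varepsilon_\star$ with $\nu'=\nu+\log(3|J|)$ in place of $\nu$. Note that $\nu'\le\nu+C\sqrt p$. For each $j\in J$, apply Theorem 4 three times:

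* with $\star=0$, $\omega=\theta_j$ and radius $r_1=L/S+Kr_0$;
* with $\star=+$, $\omega=-\theta_j$ and radius $r_2=L/(S\sqrt p)+Kr_0$;
* with $\star=+$, $\omega=1-\theta_j$ and radius $r_2$.

The $3|J|$ conclusions hold together with probability at least $1-e^{-\nu}$. In those belonging to $j$, set $a_c=0$ unless $j(c)=j$. Adding them and using (7) and (3), we obtain
$$\begin{aligned}|(P_n-P)V_f|&\lesssim\varepsilon_0(r_1)(S+M_f/r_1)+\varepsilon_+(r_2)(S+PD_f/r_2)\\&\lesssim S\varepsilon_0(r_1)+S\varepsilon_+(r_2)+K^{-1/2}\mathcal E(f).\end{aligned}$$
Since $\phi_+(r)\le\sqrt{rp}$, we have $\varepsilon_+(L/(S\sqrt p))\le\varepsilon_0(L/S)$. By subadditivity, the first two terms are at most a constant times
$$\sqrt{LS(\sqrt p+\nu')/n}+\sqrt K\,S(\rho_n+\nu'/n).$$
This is $\lesssim\sqrt K\,\Gamma$, because $\sqrt p/n\le\rho_n$. Thus (5) holds for large $K$. □

**Proofs of Corollaries 1 and 2:** For Corollary 1, take $\nu=2\log n$ in (2), use $L\le k$ and $\rho_n^2\lesssim n^{-1}\log(e+p/n)$, and apply the Borel–Cantelli lemma.

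For Corollary 2, (3) gives $\Gamma\lesssim S\sqrt{(L/S+r_0)r_0}$, and the first claim follows from the arithmetic-geometric mean inequality. If $z$ is misclassified, then $t_y\le t_c$ for some $c\ne y$, so $t_y\le V_f(z)$. Hence $k=\sum_ct_c\le2V_f(z)$, which proves the second claim. □

**Proof of Theorem 2:** *Step 1: upper bounds.* Suppose $u>1$, so that $S\le2s$. Integrate the tail bound (2) and use $L\le k$. For $u>\sqrt p$, this gives $\mathcal W\lesssim k\psi+s\rho_n$, and $\psi\le1$ forces $p<n$.

For $1<u\le\sqrt p$, it gives the same bound, and we claim that $s\rho_n\le k\psi$. If $p<n$, this holds because $\rho_n\le n^{-1/2}$. If $p\ge n$, it holds because $\psi\le1$ implies $u^2\le n$.

Suppose $u\le1$. Let $\Delta_A'$ be the supremum of $|(P_n-P)I[y\notin A][\beta+w^Tx]_+|$ over $|\beta|\le k$ and $\|w\|_1\le s$. By symmetrization and (F1),
$$E\Delta_A'\lesssim\frac k{\sqrt n}+sE\Big\|n^{-1}\sum_i\epsilon_iI[Y_i\notin A]X_i\Big\|_\infty\lesssim k\psi.$$
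On $\mathcal F^b$ we have $\sum_c(|\beta_c|/k+\|w_c\|_1/s)\le4$. Homogeneity and (4) give $|(P_n-P)V_f|\le16E_A\Delta_A'$, so $\mathcal W\lesssim k\psi$.

*Step 2: reduction to two classes.* Let $P$ use only the labels $1$ and $2$, coded as $\tilde y=1$ and $\tilde y=-1$. Put $\xi=2x-\mathbf 1\in[-1,1]^p$ and $B=u/2$.

The zero-sum constraint gives $\|w_1\|_1\le s/2$. Hence $g=2t_1/k-1$ is affine in $\xi$, with slope of $L_1$-norm at most $B$. Since $V_f(x,1)\ge[k-t_1]_+$ and $V_f(x,2)\ge[t_1]_+$,
$$V_f(z)\ge(k/2)[1-\tilde yg(\xi)]_+. \tag{8}$$
Conversely, every such $g$ arises, with equality in (8), from $t_1=k(1+g)/2$, $t_2=k(1-g)/2$ and $t_c=0$ for $c\ge3$.

Suppose further that $\xi=\tilde Y\zeta$, where $\tilde Y$ is a fair sign independent of $\zeta\in[-1,1]^p$. By convexity, deleting the intercept of $g$ does not increase its risk. With $Q(w)=E[1-w^T\zeta]_+$ and $w$ the slope of $g$, it follows that
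$$L=\frac k2\min_{\|w'\|_1\le B}Q(w'),\qquad\mathcal E(f)\ge\frac k2\Big\{Q(w)-\min_{\|w'\|_1\le B}Q(w')\Big\}.$$
The labels then carry no information about the law of $\zeta$.

*Step 3: the minimax lower bound.* We use Assouad's method. Take $v_1,\dots,v_d\in[-1,1]^p$, $h\ge1$ and $\delta=\frac18\min\{1,\sqrt{dh/n}\}$. For $\sigma\in\{\pm1\}^d$, draw $i$ uniformly from $\{1,\dots,d\}$ and let
$$\zeta=\frac{v_i}h\ \text{ with probability }\frac{h+\sigma_i\delta}{h+1},\qquad\zeta=-v_i\ \text{ otherwise}. \tag{9}$$
Then $Q(w)=d^{-1}\sum_iQ_{\sigma_i}(w^Tv_i)$, where
$$Q_\pm(t)=\frac{h\pm\delta}{h+1}[1-t/h]_++\frac{1\mp\delta}{h+1}[1+t]_+.$$

The function $Q_\pm$ is nonincreasing to the left of $-1$, has slope $\mp\delta/h$ on $[-1,h]$, and is nondecreasing to the right of $h$. So $Q_+$ is minimized at $h$, $Q_-$ is minimized at $-1$, and
$$(Q_+(t)-\min Q_+)+(Q_-(t)-\min Q_-)\ge\delta\quad\text{for all real }t. \tag{10}$$

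If two sign vectors differ in one entry, the Kullback–Leibler divergence between the sample laws is at most $32n\delta^2/(dh)\le1/2$. Their total variation distance is therefore at most $1/2$. Suppose that for every $\sigma$ some $w$ with $\|w\|_1\le B$ minimizes all $d$ terms of $Q$. Averaging over $\sigma$ and using (10), every estimator then has expected excess $Q$-risk at least $\delta/4$ for some $\sigma$.

If $u\ge10$, take the points of Lemma 3 with $m=\min(p,B^2/25)$, and take $h=B/(5\sqrt m)\ge1$. That lemma supplies the required $w$. It also gives $dh\gtrsim u\sqrt m\log(ep/m)\gtrsim n\psi^2$. Hence $\mathcal M\gtrsim k\min(1,\psi)$.

If $u<10$, take $h=1$ and $d=\lfloor\log_2(2p)\rfloor$. Let the matrix with rows $v_i$ contain, up to sign, every vector of $\{\pm1\}^d$ as a column. Put $B'=\min(B,1)$. Always $|w^Tv_i|\le B$, and the minimum of $Q_{\sigma_i}$ on $[-B,B]$ is $1-\delta B'$. A multiple of one coordinate vector attains these minima simultaneously. As $Q_++Q_-\ge2$, the same argument gives
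$$\mathcal M\gtrsim kB'\min\{1,\sqrt{n^{-1}\log(ep)}\}.$$
Next take $\xi=0$ and $P(\tilde Y=1)=(1\pm\delta)/2$ in (8), with $d=h=1$. The risks are $Q_\pm(g(0))$, so $\mathcal M\gtrsim k/\sqrt n$. These two bounds prove the claim for $u<10$.

*Step 4: the second-order term.* It remains to show that $\mathcal W\gtrsim s\rho_n$ when $u>\sqrt p$ and $\psi\le1$. Since $s\rho_n\le k\psi\sqrt p$, Step 3 covers bounded $p$. So we may assume that $p$ exceeds a large absolute constant, and in particular that $B\ge4$.

For a small absolute constant $\alpha>0$ chosen below, put
$$\ell=\min\{\alpha p,\log(en/p)\}\ge1,\qquad N=\lceil2pe^{\ell/2}\rceil,\qquad\pi=\frac\ell{20n},\qquad m=\lceil\alpha p/\ell\rceil.$$
Since $\ell e^{\ell/2}\le e^\ell\le en/p$, we have $p/(10n)\le N\pi\le1/2$.

Draw $\xi_1,\dots,\xi_N$ independently and uniformly from $\{\pm1\}^{p-1}$. Let $P$ give mass $\pi$ and label $\tilde y=1$ to each point $(1,\xi_i)$. It gives the remaining mass, with label $\tilde y=-1$, to $(-1,0)$. The function $g=\xi^{(1)}$ shows that $L=0$.

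The sampled indices are independent of the vectors $\xi_i$. The number of unsampled indices has mean $N(1-\pi)^n\ge2p$, and its variance is at most its mean. Hence, with probability at least $3/4$, both labels occur and at least $p\ge m$ indices are unsampled. Condition on such an outcome. Let $U$ consist of the first $m$ unsampled indices, and put $\bar\xi=m^{-1}\sum_{i\in U}\xi_i$.

Fix a vector $v$. By symmetry and the Paley–Zygmund inequality, each coordinate of $\bar\xi-v$ has absolute value at least $1/(2\sqrt m)$ with probability at least $3/32$. The coordinates are independent, so Chernoff's bound gives an absolute constant $\eta\in(0,1)$ such that
$$\Pr\big(\|\bar\xi-v\|_2\le2\eta\sqrt{p/m}\big)\le e^{-\eta p}.$$

Let $j=\lceil m/\eta^2\rceil$. By sampling $j$ vertices at random, one sees that every point of $\mathrm{conv}\{\xi_i:i\notin U\}$ is within $\sqrt{p/j}\le\eta\sqrt{p/m}$ of an average of $j$ vertices. These averages are independent of $\bar\xi$. Since $j\asymp\alpha p/\ell$, the logarithm of their number is at most
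$$j\log\{e(N+j)/j\}\le C\alpha\log(e/\alpha)\,p\le\eta p/2$$
for small $\alpha$. So with probability at least $1-e^{-\eta p/2}$, the point $\bar\xi$ is at distance at least $\eta\sqrt{p/m}$ from the hull.

On this event, separation gives $w$ with $\|w\|_2=B/(2\sqrt p)$, and hence $\|w\|_1\le B/2$, such that
$$w^T\bar\xi-b\ge\frac{\eta B}{2\sqrt m},\qquad\text{where }b=\max_{i\notin U}w^T\xi_i\le B/2.$$
Define $g(\xi^{(1)},\xi')=1+(B/2)(\xi^{(1)}-1)+b-w^T\xi'$. Its slope has $L_1$-norm at most $B$. Its hinge loss is zero at $(-1,0)$ and equals $[w^T\xi_i-b]_+$ at $(1,\xi_i)$.

Thus $g$ has zero empirical loss, and by Step 2 it defines a minimizer in (1). The excess risk of this minimizer is at least
$$\frac k2\,\pi m\,\frac{\eta B}{2\sqrt m}\gtrsim\frac{s\sqrt{p\ell}}n\gtrsim s\rho_n.$$
Averaging over the $\xi_i$ shows that $E\mathcal E_n\gtrsim s\rho_n$ for some fixed choice of them. □

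**Proof of Theorem 3:** The upper bound follows by integrating (2). For the lower bound, use Step 2 above, where now $B\ge2$.

Let $p'=\lfloor p/2\rfloor$, let $1\le m\le p'$, and put $\gamma=\min\{1,B/(10\sqrt m)\}$. Given a random $\zeta'\in[-1,1]^{p'}$, set
$$\zeta=\frac{1-\gamma}B\mathbf 1+\frac12(\zeta',-\zeta',0)\in[-1,1]^p,$$
where the last entry is present only for odd $p$.

Let $\|w\|_1\le B$, let $w^1,w^2$ be the first two blocks of $w$, and put $w'=(w^1-w^2)/(2\gamma)$. Then $\|w'\|_1\le B/(2\gamma)$ and
$$[1-w^T\zeta]_+\ge\gamma[1-w'^T\zeta']_+.$$
Every $w'$ in that ball arises, with equality, from a nonnegative $w$ with $\|w\|_1=B$. We have therefore embedded the problem of dimension $p'$ and radius $B/(2\gamma)\ge5\sqrt m$, with risks multiplied by
$$\gamma k/2=\min\{k/2,\ s/(40\sqrt m)\}.$$
Draw $\zeta'$ as in (9), with $h=1$ and the points of Lemma 3.

First take $m=\max\{1,1/(3\rho_n^2)\}$, and replace $\delta$ by $1$. Then $L=0$, $d\ge2$ and $d\gtrsim m\log(ep/n)\gtrsim n$. For uniform $\sigma$, an unsampled index has conditional expected loss at least $1$. The average excess risk in the embedded problem is thus at least $(1-1/d)^n\gtrsim1$. Hence $\mathcal M(L_0)\gtrsim\min(k,s\rho_n)$. This proves the claim when $L_0\le s\rho_n$, because
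$$\log(ep\rho_n^2)\le2\log(ep/n)=2n\rho_n^2. \tag{11}$$

If $r=L_0/s>\rho_n$, take $m=1/(3r^2)\in[1,p']$. Then $L\le\gamma k/2=\sqrt3L_0/40$ and $d\gtrsim r^{-2}\log(epr^2)$. Step 3 above gives
$$\mathcal M(L_0)\gtrsim L_0\min\big\{1,\sqrt{\log(epr^2)/(nr^2)}\big\}.$$
The ratio under the root is decreasing in $r\ge p^{-1/2}$, so by (11) it is at most $2$. The right side is therefore of order $s\sqrt{n^{-1}\log(epr^2)}$, as required. □

It remains to establish the three lemmas.

**Proof of Lemma 1:** If $\beta_c\ge-\|w_c\|_1$ for all $c$, then $\sum_c|\beta_c|=k+2\sum_c[-\beta_c]_+\le k+2s$.

Given any $f\in\mathcal F(p,s)$, choose $\beta_c'\in[-\|w_c\|_1,\max(\beta_c,-\|w_c\|_1)]$ with $\sum_c\beta_c'=k$. This is possible because the lower endpoints sum to at most $0$ and the upper endpoints to at least $k$. The new function is in $\mathcal F^b$, and no $[t_c]_+$ has increased anywhere. Compactness now gives $f^*$.

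Suppose that $P_nV_{\hat f}>0$ and $\hat\beta_c<-\|\hat w_c\|_1$ for some $c$. Transfer a small amount of intercept to class $c$ from a class that contributes positive loss. This lowers the empirical risk, a contradiction.

Suppose that $P_nV_{\hat f}=0$ and two labels occur. Then each $\hat t_c$ is nonpositive somewhere, so $\hat\beta_c\le\|\hat w_c\|_1$ and $\sum_c|\hat\beta_c|\le2s$. If only one label occurs, the convention applies. □

For Lemma 2, fix $U_1,\dots,U_n\in[-1,1]^{p+1}$. Write $v_a=(a^TU_i)_{i\le n}$ and $|v|_\kappa=(n^{-1}\sum_i|v_i|^\kappa)^{1/\kappa}$, and let
$$T_\star(r)=\{\chi_\star(v_a):\|a\|_1\le1,\ |\chi_\star(v_a)|_1\le r\}.$$

**Lemma 2** *For $\star\in\{+,0\}$ and $r>0$, $\mathcal R(T_\star(r))\lesssim n^{-1/2}\phi_\star(r)$.*

**Proof:** We may assume $r\le1$. Let $H_j=j\log(ep/j)$ for $j\le p$, and $H_j=p\log(ej/p)$ for $j>p$.

We begin with Maurey's sampling argument. Let $\mathcal A_j$ be the set of averages of $j$ vectors, each zero or a signed coordinate vector of $\mathbb R^{p+1}$. Then $\log|\mathcal A_j|\le\log\binom{2p+2+j}j\lesssim H_j$.

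Every $a$ with $\|a\|_1\le1$ is the mean of a random $\tilde a\in\mathcal A_j$ with i.i.d. summands. By Hoeffding's inequality, $(E|(\tilde a-a)^TU_i|^\kappa)^{1/\kappa}\lesssim\sqrt{\kappa/j}$ for $\kappa\ge2$. Consequently, for any probability measure $\mu$ on $\{1,\dots,n\}$, the unit $L_1$-ball has a partition into at most $e^{CH_j}$ cells, within each of which
$$\|v_a-v_{a'}\|_{L_\kappa(\mu)}\lesssim\sqrt{\kappa/j}. \tag{12}$$

From now on, $j$ runs over $1,2,4,\dots$. Suppose that $T$ has partitions into at most $e^{CH_j}$ cells of $|\cdot|_2$-diameter at most $\delta_j$, where $\sup_T|v|_2\lesssim\delta_1$ and $\delta_j\lesssim\delta_{2j}$. Let $\pi_jv$ be a fixed element of the cell of $v$. Chaining gives
$$E\sup_{v\in T}|\langle\epsilon,\pi_Jv\rangle|\lesssim n^{-1/2}\sum_{j\le J}\delta_j\sqrt{H_j}. \tag{13}$$
If $\delta_j\to0$, the full series bounds $\mathcal R(T)$.

*Part 1: $T_+(r)$ with $r\sqrt p\le1$.* Put $\vartheta=1/(\kappa-1)$. Hölder's inequality gives $|v|_2^2\le|v|_1^{1-\vartheta}|v|_\kappa^{1+\vartheta}$. Differences of elements of $T_+(r)$ have $|\cdot|_1$-norm at most $2r$. So (12), with $\mu$ uniform, allows
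$$\delta_j^2=Cr\sqrt{\kappa/j}\,(r\sqrt j)^{-\vartheta}. \tag{14}$$
Take $\kappa=4+\log(1/(r\sqrt p))$, so that $\vartheta\le1/3$ and $(r\sqrt p)^{-\vartheta}\le e$. Then
$$\delta_j^2H_j\lesssim r\sqrt{\kappa p}\times\begin{cases}(j/p)^{1/3}\log(ep/j),&j\le p,\\(p/j)^{1/2}\log(ej/p),&j>p.\end{cases}$$
By (13), $\mathcal R(T_+(r))\lesssim(r\sqrt{\kappa p}/n)^{1/2}$.

On the other hand, for $0<\delta\le1$ the unit $L_1$-ball is covered by $(3/\delta)^{p+1}$ $L_1$-balls of radius $\delta$. The corresponding subsets of $T_+(r)$ have squared $|\cdot|_2$-diameter at most $4r\delta$. Dudley's bound then gives $\mathcal R(T_+(r))\lesssim\sqrt{rp/n}$. The smaller of the two bounds is the claim.

*Part 2: $T_+(r)$ with $r\sqrt p>1$.* Take $\kappa=4$, and let $J<p$ be the largest power of two not exceeding $r^{-2}$. By (14), $\delta_j^2H_j\lesssim(j/J)^{1/3}\log(ep/j)$ for $j\le J$. So (13) is at most $C\sqrt{n^{-1}\log(ep/J)}$.

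To control the remainder, consider a cell at level $J$, with representative $a_0$. Let $F(\epsilon)$ be the supremum over the cell of $|\langle\epsilon,\chi_+(v_a)-\chi_+(v_{a_0})\rangle|$. We bound $EF$ by a variant of the argument of Bellec (2019). With $0/0=0$, define
$$W=\max_{a'\in\mathcal A_J}\frac{|\langle\epsilon,v_{a'}-v_{a_0}\rangle|}{|v_{a'}-v_{a_0}|_2},\qquad\text{so that }EW\lesssim\sqrt{H_J/n}.$$
For $a$ in the cell, averaging over $\tilde a$ gives
$$|\langle\epsilon,v_a-v_{a_0}\rangle|\le W\,E_{\tilde a}|v_{\tilde a}-v_{a_0}|_2\lesssim WJ^{-1/2}.$$
By (F1), $EF\lesssim\sqrt{H_J/(nJ)}$.

The function $F$ is convex and $C(nJ)^{-1/2}$-Lipschitz. By (F2), the expected maximum of $F$ over the $e^{CH_J}$ cells is also $\lesssim\sqrt{H_J/(nJ)}$. The claim follows from $H_J/J=\log(ep/J)\le2\log(er\sqrt p)$.

*Part 3: $T_0(r)$.* We use a change of density and a translation argument of the kind found in Bourgain, Lindenstrauss and Milman (1989), with the log-concave weights of Jambulapati, Lee, Liu and Sidford (2023).

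Let $D\le p+1$ be the dimension of the subspace $\{v_a:a\in\mathbb R^{p+1}\}$; we may assume $D\ge1$. Let $G$ have density proportional to $e^{-|v|_1}$ on this subspace. Then $E|G|_1=D$, so the numbers $\lambda_i=E|G_i|/D$ have average $1$. Coordinates with $\lambda_i=0$ vanish on the subspace and are omitted from all sums.

Put $|v|_*^2=n^{-1}\sum_iv_i^2/\lambda_i$. By (F4), $E|G|_*^2\lesssim D^2$. Hence $\Pr(|G|_*\le C_0p)\ge1/2$ for an absolute constant $C_0$.

Let $j'=\min(j,p)$. Take points $v\in T_0(r)$ whose mutual $|\cdot|_*$-distances exceed $2C_0pr/j'$. The $|\cdot|_*$-balls of radius $C_0p$ about the points $j'v/r$ are disjoint. Since $|j'v/r|_1\le j'$, each has probability at least $e^{-j'}/2$ under the law of $G$. So there are at most $2e^{j'}$ such points. A maximal such family partitions $T_0(r)$ into at most $2e^{j'}$ cells of $|\cdot|_*$-diameter $\lesssim pr/j'$.

Intersect this partition with the one in (12) for $\kappa=8$ and $\mu(\{i\})=\lambda_i/n$. There are still at most $e^{CH_j}$ cells. Apply Hölder's inequality to
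$$v_i^2=|v_i|^{3/4}(v_i^2/\lambda_i)^{1/8}(\lambda_iv_i^8)^{1/8}.$$
It gives $|v|_2^2\le|v|_1^{3/4}|v|_*^{1/4}\|v\|_{L_8(\mu)}$. We may therefore take $\delta_j^2=Cr(p/j')^{1/4}j^{-1/2}$, and then
$$\delta_j^2H_j\lesssim r\sqrt p\times\begin{cases}(j/p)^{1/4}\log(ep/j),&j\le p,\\(p/j)^{1/2}\log(ej/p),&j>p.\end{cases}$$
Summing in (13) completes the proof. □

Designs like the following are known from the study of shattering dimensions, c.f., Mendelson and Schechtman (2004). We include a short construction.

**Lemma 3** *For real $m\in[1,p]$, there are $d\gtrsim m\log(ep/m)$ points $v_1,\dots,v_d\in[-1,1]^p$ such that every vector of $[-1,1]^d$ equals $(w^Tv_i)_{i\le d}$ for some $w$ with $\|w\|_1\le5\sqrt m$. If $p\ge64$, one may take $d\ge2$.*

**Proof:** If $p<32$, use a single coordinate vector. Otherwise put
$$m'=\lfloor\min(m,p/32)\rfloor,\qquad D=\lfloor\log_2(p/(16m'))\rfloor,\qquad d=m'D.$$
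Then $d$ has the stated size.

Let $G_1,\dots,G_{16m'}$ be independent and uniform on $\{\pm1\}^{m'}$. For a unit vector $y$, Khintchine's inequality gives $E|G_1^Ty|\ge2^{-1/2}$ (Szarek 1976). By symmetrization and (F1),
$$E\sup_{\|y\|_2=1}\Big(E|G_1^Ty|-\frac1{16m'}\sum_b|G_b^Ty|\Big)\le2\sqrt{\frac{m'}{16m'}}=\frac12.$$
So we can fix a realization for which $(16m')^{-1}\sum_b|G_b^Ty|\ge\|y\|_2/5$ for all $y$.

Index the points by $(i,l)$, with $i\le m'$ and $l\le D$. Index $16m'2^D\le p$ of the coordinates by $(b,\tau)$, with $b\le16m'$ and $\tau\in\{\pm1\}^D$. Let coordinate $(b,\tau)$ of $v_{il}$ be $G_{bi}\tau_l$, and let the other coordinates be zero. For $y=(y_1,\dots,y_D)\in(\mathbb R^{m'})^D$,
$$\Big\|\sum_{i,l}y_{li}v_{il}\Big\|_\infty=\max_b\sum_l|G_b^Ty_l|\ge\frac15\sum_l\|y_l\|_2\ge\frac{\|y\|_1}{5\sqrt m}.$$
Thus the image of $\{w:\|w\|_1\le5\sqrt m\}$ is a compact convex set whose support function is at least that of $[-1,1]^d$. It therefore contains this cube. □

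## References

[1] Alishahi, M., Munteanu, A., Omlor, S. and Phillips, J. M. (2026) Optimal dimension-free sampling for regularized classification. arXiv:2605.23726.

[2] Bartlett, P. L., Bousquet, O. and Mendelson, S. (2005) Local Rademacher complexities. *The Annals of Statistics*, **33**, 1497-1537.

[3] Bartlett, P. L. and Mendelson, S. (2002) Rademacher and Gaussian complexities: risk bounds and structural results. *Journal of Machine Learning Research*, **3**, 463-482.

[4] Bellec, P. C. (2019) Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation. *Bernoulli*, **25**. arXiv:1705.10696.

[5] Boucheron, S., Lugosi, G. and Massart, P. (2013) *Concentration Inequalities*, Oxford University Press.

[6] Bourgain, J., Lindenstrauss, J. and Milman, V. (1989) Approximation of zonoids by zonotopes. *Acta Mathematica*, **162**, 73-141.

[7] Bourgain, J. and Tzafriri, L. (1987) Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel Journal of Mathematics*, **57**, 137-224.

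[8] Carmon, D., Livni, R. and Yehudayoff, A. (2023) The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398.

[9] Dasgupta, A., Drineas, P., Harb, B., Kumar, R. and Mahoney, M. W. (2009) Sampling algorithms and coresets for $\ell_p$ regression. *SIAM Journal on Computing*, **38**, 2060-2078.

[10] Jambulapati, A., Lee, J. R., Liu, Y. P. and Sidford, A. (2023) Sparsifying sums of norms. *IEEE Symposium on Foundations of Computer Science*.

[11] Ledoux, M. and Talagrand, M. (1991) *Probability in Banach Spaces*, Springer, Berlin.

[12] Lee, Y., Lin, Y. and Wahba, G. (2004) Multicategory support vector machines: theory and application to the classification of microarray data and satellite radiance data. *Journal of the American Statistical Association*, **99**, 67-81.

[13] Lei, Y., Dogan, Ü., Zhou, D.-X. and Kloft, M. (2019) Data-dependent generalization bounds for multi-class classification. *IEEE Transactions on Information Theory*, **65**, 2995-3021.

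[14] Maurer, A. (2016) A vector-contraction inequality for Rademacher complexities. *Algorithmic Learning Theory*, 3-17.

[15] Mendelson, S. and Schechtman, G. (2004) The shattering dimension of sets of linear functionals. *The Annals of Probability*, **32**, 1746-1770.

[16] Milman, V. and Schechtman, G. (1986) *Asymptotic Theory of Finite Dimensional Normed Spaces*, Springer, Berlin.

[17] Nemirovski, A., Juditsky, A., Lan, G. and Shapiro, A. (2009) Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, **19**, 1574-1609.

[18] Peng, B., Wang, L. and Wu, Y. (2016) An error bound for $L_1$-norm support vector machine coefficients in ultra-high dimension. *Journal of Machine Learning Research*, **17**, 1-26.

[19] Szarek, S. J. (1976) On the best constants in the Khinchin inequality. *Studia Mathematica*, **58**, 197-208.

[20] Wang, L. and Shen, X. (2007) On $L_1$-norm multiclass support vector machines: methodology and theory. *Journal of the American Statistical Association*, **102**, 583-594.

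[21] Zhang, C., Wang, W. and Qiao, X. (2018) On reject and refine options in multicategory classification. *Journal of the American Statistical Association*, **113**, 730-745.
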